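# An Entropy Law for Binary Controllers: Exponential Accuracy on Finite Data with Jittered Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary and full-precision controllers have the same closed reachable set in the continuous idealisation of a residual network. At depth $N$, the known general error bound is of order $1/N$. We show that on a fixed finite training set the error can be exponentially small, and we determine the exponent. The frozen network is smooth, and the layer gains of the controller carry a vanishing Gaussian jitter, drawn once and independently of the target. Near a target $y\in\mathbb R^m$ that satisfies a condition excluding singular arcs, the best error is $\exp(-NS(y)/m)$, up to an arbitrarily small change of exponent and an exponentially small set of targets. Here $S(y)$ is the largest entropy of a relaxed control that reaches $y$. When the whole state is prescribed, the upper bound has no exceptional targets. The condition holds at generic targets of analytic networks satisfying a bracket condition, which we verify for transformers with distinct input tokens and all but finitely many attention strengths. The results concern existence and do not provide an efficient algorithm.

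**Keywords:** Binary Control · Low-Rank Adaptation · Maximum Entropy

## 1 Introduction

Low-rank adaptation adjusts a pre-trained network through a few small matrices in each layer [2, 3]. Zhang, Cheng and Li [1] treat these matrices as controls of a frozen dynamical system. The bang-bang principle leads them to binary controllers, and they prove that in continuous time such controllers approximate every full-precision one.

A network has finitely many layers, so the cost of binarisation depends on how fast this approximation converges. The argument of [1] replaces a real control by a rapid alternation of binary ones with the same average. Averaging gives an error of order $1/N$, and this order is sharp for some systems [5, 6].

Yet a binary controller stores a number of bits proportional to $N$, while accuracy $1/N$ fixes only about $\log N$ bits of each output. Averaging treats exponentially many controllers as one. We ask whether the remaining bits can be turned into accuracy when they act through a nonlinear network that we cannot redesign.

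We show that they can, for a fixed training set and $N\to\infty$, under a nondegeneracy condition. It suffices to multiply the control in each layer by a fixed random gain that tends to one. The gains are never trained. The best error near an output $y\in\mathbb R^m$ then behaves as

$$
\exp\Big(-\frac{N\,S(y)}{m}\Big),\qquad S(y)=\max\Big\{\int_0^1\operatorname{Ent}(\mu(t))\,dt:\ \mu\text{ reaches }y\Big\},
$$

where $\mu(t)$ is a probability distribution on the available controls.

The paper makes three contributions.

1. We prove this law, with matching bounds, for smooth frozen networks and arbitrary finite control sets, assuming that near-maximisers of the entropy have no singular arcs (Section 4.1).
2. We establish that assumption at generic targets for a class of analytic networks that includes transformers (Section 4.2).
3. We deduce that, near a pre-trained model with controllable linearisation, low rank, precision and depth matter essentially through their product (Section 4.3).

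## 2 Related Works

**Quantized Adaptation and Approximation:** Binary adapters are studied in [1, 4]. One-bit networks and depth–precision trade-offs appear in [8, 9], where the whole network is constructed for the task. Interpolation by residual networks with real coefficients is treated in [19–21]. Here the network is given, and only discrete choices depend on the target.

**Discrete Controls:** Sum-up rounding approximates relaxed controls to first order in the step size [5]. Soltanalian [6] proves the corresponding rate for quantized residual networks and gives examples where it is optimal. Our result is compatible with these examples, because it concerns finitely many inputs, nondegenerate targets and jittered gains. Quantized systems can have lattice-like reachable sets [10]. Exponential accuracy is known in settings with special structure, such as sigma–delta quantization [7] and certain gate sets in compact groups [11].

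**Random Subset Sums:** For sums of independent random numbers or vectors, exponential accuracy is classical [12, 13] and has been applied to pruning [14]. These are the closest results to ours. They rely on the output being additive in the discrete choices. We instead average a Fourier energy over a parameter, an idea from the transversality method [15]. Entropy-regularised relaxed controls appear in reinforcement learning [16]. Our genericity argument adapts the universal inputs of Sussmann and Sontag [17, 18].

## 3 An Entropy Framework for Discrete Controllers

This part sets up the controlled network and the quantity that governs its accuracy.

### 3.1 Dynamics of the Controlled Network

Stack all tokens of all training samples into $x_0\in\mathbb R^D$. Let $\mathcal U$ be a finite set of at least two controls, called *letters*. With $\delta=1/N$ and $t_n=n\delta$, a *word* $u\in\mathcal U^N$ drives the network

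$$
x_{n+1}=x_n+\delta\big[f(t_n,x_n)+c_n\,g_{u_n}(t_n,x_n)\big],\qquad 0\le n<N. \tag{1}
$$

The output is $Y_N(u)=\pi(x_N)\in\mathbb R^m$, and the best error at a target $z$ is

$$
e_N(z)=\min_{u\in\mathcal U^N}|Y_N(u)-z|.
$$

Throughout, the readout $\pi$ is $C^\infty$. The fields $f$ and $g_a$ have at most linear growth and are $C^\infty$ in $x$. They and their $x$-derivatives are continuous in $(t,x)$.

For the parallel adapters of [1], $f$ is the frozen block and $g_a(x)=xA+B$ with binary $a=(A,B)$. For adapters inside a block, take $f=0$ and let $g_a$ be the adapted residual branch.

We fix $\alpha\in(0,1/2)$ and call the gains *jittered* if

$$
c_n=1+\eta\,\xi_n,\qquad \eta=N^{-\alpha},\qquad \xi_n\ \text{independent standard Gaussians}. \tag{2}
$$

An event holds *with overwhelming probability* if it fails with probability $O(N^{-j})$ for every $j$.

### 3.2 Limits of Averaging and Linearisation

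Some perturbation is needed in general. For the scalar system $f=0$, $g_{\pm}=\pm1$, with unit gains, all outputs lie on a grid of spacing $2/N$.

Jitter turns this example into a random subset-sum problem. A general network cannot be reduced to that problem by linearisation. Changes of two letters already interact at order $N^{-2}$, which is far larger than the accuracy we seek.

### 3.3 Entropy of Relaxed Controls

A *relaxed control* is a measurable map $\mu$ from $[0,1]$ to the probability distributions on $\mathcal U$. It drives

$$
\dot x=f(t,x)+\sum_a\mu_a(t)\,g_a(t,x),\qquad x(0)=x_0,\qquad Y(\mu)=\pi(x(1)). \tag{3}
$$

For full sign matrices, (3) is the full-precision system of [1] with entries in $[-1,1]$. Let $\mathcal R$ be the set of all outputs $Y(\mu)$. With $\operatorname{Ent}(q)=-\sum_a q_a\log q_a$, put

$$
\mathsf S(\mu)=\int_0^1\operatorname{Ent}(\mu(t))\,dt,\qquad S(y)=\max\{\mathsf S(\mu):Y(\mu)=y\}.
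$$

The maximum is attained (Appendix A.2).

Let $J(t)\in\mathbb R^{m\times D}$ be the derivative of the output of (3) with respect to $x(t)$. For $\lambda\in\mathbb R^m$, the co-state is $p(t)=J(t)^\top\lambda$, and the *switching functions* are

$$
\varphi^{aa'}_\lambda(t)=p(t)\cdot(g_a-g_{a'})(t,x(t)).
$$

**Definition 1.** Suppose all $\mu_a(t)$ are bounded below by a positive constant.

- The control $\mu$ is *regular* if no $\lambda\ne0$ makes all switching functions vanish identically. Equivalently, $DY(\mu)$ is onto.
- It is *normal* if, for all $\lambda\ne0$ and $a\ne a'$, the zero set of $\varphi^{aa'}_\lambda$ has measure zero.

A target $y$ is *ordinary* if $S(y)=\sup\{\mathsf S(\mu):\mu\text{ normal},\ Y(\mu)=y\}$.

Normality is the usual exclusion of singular arcs: the Hamiltonian $H_t(x,p,a)=p\cdot(f+g_a)(t,x)$ almost never has a tie between letters. The same Hamiltonian describes the entropy maximiser, by a standard computation (compare [16]).

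**Proposition 1 (Soft Maximum Principle).** *If a regular $\mu$ attains $S(y)$, then $\mu_a(t)\propto\exp H_t(x(t),p(t),a)$ almost everywhere, for some $\lambda$.*

*Proof.* Lagrange's rule gives $\lambda$ such that $\int\sum_a v_a(p\cdot g_a-\log\mu_a)\,dt=0$ for all bounded $v$ with $\sum_a v_a=0$. Hence $p\cdot g_a-\log\mu_a$ does not depend on $a$. ∎

For full sign matrices, the mean control is therefore the entrywise $\tanh$ of the matrix whose sign appears in Lemma 1 of [1].

## 4 Binary Controllers at Finite Depth

### 4.1 The Entropy Law

**Theorem 1 (Entropy Law).**

*(a) Let $\mu$ be normal, $y=Y(\mu)$ and $0<R<\mathsf S(\mu)/m$. There are a ball $B$ centred at $y$ and $\zeta>0$ such that, for jittered gains, with overwhelming probability*

$$
\operatorname{vol}\{z\in B: e_N(z)>e^{-RN}\}\le e^{-\zeta N}.
$$

*If $\pi$ is the identity, $B$ can be chosen so that this set is empty with overwhelming probability.*

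*(b) Let $y\in\mathcal R$ and $R>S(y)/m$. There are a ball $B$ centred at $y$ and $\zeta,\kappa>0$ such that, for all $N\ge1/\kappa$ and all gains with $\delta\sum_n(c_n-1)^2\le\kappa$,*

$$
\operatorname{vol}\{z\in B: e_N(z)\le e^{-RN}\}\le e^{-\zeta N}.
$$

At an ordinary target, the two thresholds meet at $S(y)/m$. Random gains are thus optimal among all gains that tend to one. When $\pi$ is the identity, a single draw serves every target in a fixed ball.

The proof is in Appendix A. Part (b) is a count. For (a), we take a code of nearly full entropy whose words all track $\mu$. Editing a few letters spreads the outputs evenly down to scale $1/N$. The jitter moves the outputs of any two distinct codewords relative to each other by about $N^{-1/2-\alpha}$, which makes their distribution smooth below that scale. Since $\alpha<1/2$, the two ranges overlap. Only derivatives of the network are approximated, so nonlinearity creates no error floor.

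Normality cannot be dropped. For $\dot x_1=u_1$, $\dot x_2=u_2$ with $u_i=\pm1$ and $x(0)=0$, take $y=(0,y_2)$ with $0<|y_2|<1$. Part (b), applied to the second equation alone, limits the rate to a value below $S(y)/2$.

### 4.2 Analytic Networks and Transformers

For $a\ne a'$, let $\mathcal I_{aa'}$ be the smallest linear space of vector fields that contains $g_a-g_{a'}$ and is closed under

$$
v\mapsto\partial_tv+[f+g_e,v],\qquad e\in\mathcal U,
$$

where $[F,v]=Dv\,F-DF\,v$. Call the system *irreducible* if each $\mathcal I_{aa'}$ spans $\mathbb R^D$ at $(0,x_0)$.

**Theorem 2.** *Suppose $f$ and the $g_a$ are real-analytic near $[0,1]\times\mathbb R^D$, the system is irreducible, and $\pi$ is a submersion. Then:*

*(i) Theorem 1(a) holds for every regular control, and every target with a regular entropy maximiser is ordinary.*

*(ii) The outputs of regular controls form an open set that is dense in $\mathcal R$.*

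*(iii) The ordinary targets contain a dense $G_\delta$ subset of $\mathcal R$.*

We now specialise to adapters of rank $r$ and precision $b$. Let tokens lie in $\mathbb R^h$, with $h\ge2$ and $1\le r\le h$. Let $\Lambda=-\Lambda$ consist of $2^b$ real numbers. Let $\mathcal U_{r,b}$ be the set of distinct maps

$$
x\mapsto xUV^\top+B,\qquad U,V\in\Lambda^{h\times r},\quad B\in\Lambda^h,
$$

applied to every token. The binary case is $b=1$.

**Proposition 2.** *Let $f=\mathrm{MLP}+\vartheta\,\mathrm{Att}$, with both fields analytic. Assume that $\mathrm{MLP}$ applies the same map to every token, and that this map is bounded and nonconstant at $t=0$. If the input tokens are pairwise distinct, the system with letters $\mathcal U_{r,b}$ is irreducible for all but finitely many $\vartheta\in\mathbb R$.*

This covers softmax attention and GELU blocks preceded by LayerNorm with a positive stabilising constant, when the weights are analytic in depth. Both results are proved in Appendix B.

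### 4.3 Rank, Precision or Depth?

Let $y_0$ be the output of the frozen network. Since $\mathcal U_{r,b}=-\mathcal U_{r,b}$, the uniform control reaches $y_0$, and so $S(y_0)=\log|\mathcal U_{r,b}|$. This control is regular exactly when the linearisation along the frozen trajectory is output-controllable.

**Corollary 1.** *Assume the hypotheses of Theorem 2 for $\mathcal U_{r,b}$, and that the uniform control is regular. For each $\gamma>0$ there is a ball centred at $y_0$ in which, for jittered gains and with overwhelming probability, all targets outside a set of exponentially small volume satisfy*

$$
b(2hr+h-r^2)-2-\gamma\ \le\ \frac mN\log_2\frac1{e_N(z)}\ \le\ b(2hr+h)+\gamma .
$$

*Proof.* By Theorems 1 and 2 it suffices to bound $\log_2|\mathcal U_{r,b}|$. The upper bound counts the entries.

A $j$-dimensional subspace contains at most $2^{bj}$ points of $\Lambda^h$. Hence at least a fraction $\prod_{i\ge1}(1-2^{-i})>1/4$ of the matrices $V$ have rank $r$. For the same reason, $\Lambda^{r\times r}$ contains an invertible matrix. Fix it as the top block of $U$. Then $UV^\top$ determines $V$, and it also determines $U$ when $V$ has rank $r$. This gives the lower bound. ∎

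For $r\ll h$, the $m$ outputs together receive about $2hrbN$ correct bits, which is essentially the size of the controller. In this regime, doubling the rank, the precision or the depth has about the same effect.

## 5 Conclusion

On finite data, and with slightly jittered gains, a binary controller reaches nondegenerate targets with an error exponentially small in the depth. The exponent is the value of a maximum-entropy control problem divided by the number of outputs. The result is asymptotic in depth, assumes exact arithmetic, and makes no claim about unseen inputs. It remains open which networks obey the law without jitter, and how much of this accuracy an efficient algorithm can attain.

## Appendix A. Proof of Theorem 1

Constants are independent of $N$, and $N$ is taken large.

### A.1 Stability

Suppose $\delta\sum|c_n|\le3$. By the discrete Gronwall inequality, trajectories of (1) that start in a compact set remain in a compact set. Differentiating (1) and applying the same inequality bounds two kinds of derivatives of the output, of each fixed order:

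- derivatives with respect to an intermediate state;
- derivatives in $\tau$ when the gains are $c_n+\tau\epsilon_n$, with $|\epsilon_n|\le1$.

These bounds are uniform in $N$ and in the word. Writing $J_n=\partial Y_N/\partial x_n$, we have

$$
\partial Y_N/\partial c_n=\delta\,J_{n+1}\,g_{u_n}(t_n,x_n). \tag{4}
$$

Let $\bar u$ be the relaxed control equal to the point mass at $u_n$ on $[t_n,t_{n+1})$. Put $d(u,\mu)=\sup_t|\int_0^t(\bar u-\mu)|_1$.

**Lemma 1.** *Given $\mu$ and $\theta>0$, there is $\kappa>0$ with the following property. If $1/N$, $\delta\sum(c_n-1)^2$ and $d(u,\mu)$ are at most $\kappa$, then*

$$
|x_n-x(t_n)|+\|J_n-J(t_n)\|\le\theta\quad\text{for all }n.
$$

*The same holds on a final segment of layers, started within $\kappa$ of the trajectory $x(\cdot)$.*

*Proof.* Take a sequence of counterexamples with $\kappa\to0$. The step functions $c_n\mathbf 1[u_n=a]$ converge weakly in $L^2$ to $\mu_a$. The interpolated trajectories have derivatives bounded in $L^2$, so a subsequence converges uniformly. Its limit solves (3) and therefore equals $x(\cdot)$. The same argument applies to the recursion $J_n=J_{n+1}(I+\delta D_x(f+c_ng_{u_n}))$, and to final segments. This is a contradiction. ∎

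### A.2 The Converse

The relaxed controls form a weakly compact subset of $L^2$. The argument of Lemma 1 shows that $Y$ is weakly continuous on it.

Let $\mathsf S_j(\mu)$ be the entropy obtained after averaging $\mu$ over $2^j$ equal intervals. Each $\mathsf S_j$ is weakly continuous. By concavity and martingale convergence, $\mathsf S_j\downarrow\mathsf S$. Thus $\mathsf S$ is weakly upper semicontinuous, the maximum defining $S$ is attained, and $S$ is upper semicontinuous on the compact set $\mathcal R$.

Choose $\gamma>0$ with $S(y)+3\gamma<mR$. The decreasing compact sets

$$
\{\mu:\ \mathsf S_j(\mu)\ge S(y)+\gamma,\ |Y(\mu)-y|\le1/j\}
$$

have empty intersection, so one of them is empty. Fix that $j$ and put $\rho=1/(3j)$.

For small $\kappa$, Gronwall's inequality gives $|Y_N(u)-Y(\bar u)|\le\rho$ for every word. Hence every word with output in $B(y,2\rho)$ satisfies $\mathsf S_j(\bar u)<S(y)+\gamma$.

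Group the words by their letter counts in the $2^j$ blocks. There are polynomially many groups, and the multinomial bound limits each group to $\exp(N\mathsf S_j(\bar u)+o(N))$ words. At most $e^{N(S(y)+2\gamma)}$ outputs therefore lie in $B(y,2\rho)$. Their neighbourhoods of radius $e^{-RN}$ have total volume $O(e^{-\gamma N})$. This proves (b) with $B=B(y,\rho)$. ∎

### A.3 A Code with Evenly Spread Outputs

Let $\mu$ and $R$ be as in (a). Choose $\Delta\in(0,1/2)$ and $\zeta_0>0$ with

$$
\mathsf S(\mu)-\operatorname{Ent}(\Delta,1-\Delta)-\Delta\log|\mathcal U|>mR+2\zeta_0 .
$$

**The code.** Draw the letters $u_n$ independently with laws $N\int_{t_n}^{t_{n+1}}\mu$. By Kolmogorov's inequality, $d(u,\mu)\le N^{-1/4}$ with probability tending to one. The variable $-\log\mathbb P(u)$ has variance $O(N)$, and its mean is at least $N\mathsf S(\mu)$ by concavity. So at least $e^{N\mathsf S(\mu)-o(N)}$ words satisfy $d(u,\mu)\le N^{-1/4}$.

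Select among these greedily, as in the Gilbert–Varshamov bound. We obtain a set $\mathcal C$ whose words differ pairwise in at least $\Delta N$ places, with

$$
|\mathcal C|\ge e^{(mR+2\zeta_0)N}. \tag{5}
$$

**Quantitative normality.** There is $\sigma>0$ such that, for all unit $\lambda$,

$$
\#\Big\{n:\min_{a\ne a'}|\varphi_\lambda^{aa'}(t_n)|\le2\sigma\Big\}\le\Delta N/4. \tag{6}
$$

Indeed, the measure of $\{t:\min_{a\ne a'}|\varphi_\lambda^{aa'}(t)|\le3\sigma\}$ tends to zero with $\sigma$, uniformly in $\lambda$. Otherwise a limit of unit vectors would violate normality. Uniform continuity in $t$ then gives (6).

**Editing.** Fix two distinct letters $a,a'$. By normality there are distinct times $\tau_1,\dots,\tau_m\in(0,1)$ for which the vectors

$$
v_i=J(\tau_i)(g_{a'}-g_a)(\tau_i,x(\tau_i))
$$

form an invertible matrix $W$. Choose short disjoint windows around these times.

Let $\mathcal K=\mathbb Z^m\cap[-\kappa_1N,\kappa_1N]^m$. For $u\in\mathcal C$ and $k\in\mathcal K$, define $u^k$ by editing each window $i$:

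- if $k_i\ge0$, change its first $k_i$ letters $a$ to $a'$;
- if $k_i<0$, change its first $|k_i|$ letters $a'$ to $a$.

We choose the windows and a tolerance $\theta$ as small as the next two proofs require. We then choose $\kappa_1\le\Delta/(4m)$ so small that Lemma 1 applies, with tolerance $\theta$, to every $u^k$. We also require that each window contain at least $\kappa_1N$ copies of both letters, which is possible because $\mu$ is bounded below.

The words $u^k$ do not depend on the gains. Let $\nu$ be the distribution of $Y_N(u^k)$ for uniform $(u,k)\in\mathcal C\times\mathcal K$.

**Lemma 2 (Coarse Scales).** *There are $\rho,c,C_1>0$ such that, whenever $\max_n|c_n-1|\le N^{-\alpha/2}$,*

$$
\nu(B(z,C_1/N))\ge cN^{-m}\quad(z\in B(y,\rho)),\qquad \nu(B(z,1/N))\le C_1N^{-m}\quad(z\in\mathbb R^m).
$$

*Proof.* Increasing $k_i$ by one changes a single letter from $a$ to $a'$, at a layer $n$ in window $i$. The output changes by

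$$
\delta c_nJ_{n+1}(g_{a'}-g_a)(t_n,x_n)+O(\delta^2).
$$

For short windows and small $\theta$, multiplying this by $NW^{-1}$ gives a vector within $1/(4m)$ of the $i$-th unit vector. Therefore

$$
NW^{-1}\big(Y_N(u^k)-Y_N(u)\big)=k+E(k),
$$

where $E(0)=0$ and $E$ is $\frac14$-Lipschitz on $\mathcal K$ in the maximum norm. For each $u$, only $O(1)$ of these outputs lie in any ball of radius $1/N$. Since $|\mathcal K|\asymp N^m$, the upper bound follows.

By Lemma 1, $Y_N(u)\to y$ uniformly over $\mathcal C$. For small $\rho$ and $z\in B(y,\rho)$, the vector $w=NW^{-1}(z-Y_N(u))$ thus satisfies $|w|_\infty\le\kappa_1N/4$.

Start from $k^0=0$ and let $k^{j+1}$ be a nearest lattice point to $w-E(k^j)$. The iterates stay in $\mathcal K$, and

$$
|k^{j+1}-k^j|_\infty\le\tfrac14|k^j-k^{j-1}|_\infty+1.
$$

Eventually the left side is at most $2$, and then $|k^j+E(k^j)-w|_\infty\le3$. Every $u$ therefore has an edit with output in $B(z,C_1/N)$. This gives the lower bound. ∎

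### A.4 Fine Scales

Put $s=\eta/\sqrt N$ and $\Omega=N^{(3+2\alpha)/4}$. Then $\Omega=o(N)$, and for $|\omega|\ge\Omega$ the quantity $s|\omega|$ is at least a fixed positive power of $|\omega|$.

Let $\chi(\xi)=\chi_0(|\xi|^2/N)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals one on $[0,2]$ and vanishes beyond $3$.

**Lemma 3.** *For every $j$ and all $|\omega|\ge\Omega$,*

$$
\mathbb E\big[\chi\,|\hat\nu(\omega)|^2\big]\le|\mathcal C|^{-1}+C_j|\omega|^{-j}.
$$

*Proof.* Expand the square as an average over pairs of edited words $w,w'$. Pairs coming from the same codeword contribute at most $|\mathcal C|^{-1}$. Any other pair differs in at least $(\Delta-2m\kappa_1)N\ge\Delta N/2$ places.

Fix such a pair and put $\lambda=\omega/|\omega|$. By (6), there is a set $G$ of at least $\Delta N/4$ layers with $|\varphi_\lambda^{w_nw'_n}(t_n)|>2\sigma$. Define $\epsilon\in\mathbb R^N$ by

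$$
\epsilon_n=N^{-1/2}\operatorname{sgn}\varphi_\lambda^{w_nw'_n}(t_n)\quad(n\in G),\qquad\epsilon_n=0\quad(n\notin G).
$$

This direction is deterministic, and $|\epsilon|\le1$.

Let $\Theta(\xi)=s^{-1}\lambda\cdot(Y_N(w)-Y_N(w'))$. On the support of $\chi$ we have $\delta\sum(c_n-1)^2\le3\eta^2$, so Lemma 1 applies. For $\theta$ small compared with $\sigma$, formula (4) gives

$$
\partial_\epsilon\Theta\ge\delta\sum_{n\in G}\big(|\varphi_\lambda^{w_nw'_n}(t_n)|-\sigma\big)\ge\sigma\Delta/4 .
$$

A unit step along $\epsilon$ changes each gain by at most $s$. Section A.1 therefore gives $|\partial_\epsilon^i\Theta|\le C_is^{i-1}\le C_i$ for $i\ge1$.

Let $\Gamma$ be the Gaussian density. The functions $\partial_\epsilon^i(\chi\Gamma)$ have $L^1$ norms bounded independently of $N$. Integrating by parts $l$ times along $\epsilon$ yields

$$
\Big|\int e^{-\mathrm i s|\omega|\Theta}\chi\Gamma\,d\xi\Big|\le C_l(s|\omega|)^{-l}.
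$$

Taking $l$ large proves the lemma. ∎

**Proof of the volume bound in (a).** Put $\varepsilon=e^{-RN}$ and $\Omega'=e^{\zeta_0N/(2m)}$. Let $K$ be a smooth probability density, supported in the closed unit ball and positive inside it. Write $K_\ell=\ell^{-m}K(\cdot/\ell)$. Define

$$
I_1=\int_{\Omega\le|\omega|\le\Omega'}|\hat\nu|\,d\omega,\qquad
I_2=\int_{|\omega|>\Omega'}|\hat\nu(\omega)|^2|\hat K(\varepsilon\omega)|^2\,d\omega .
$$

Lemma 3 and (5) give, for every $j$,

$$
\mathbb E[\chi I_1]\le C\Omega'^m|\mathcal C|^{-1/2}+O(N^{-j})=O(N^{-j}),
$$

$$
\mathbb E[\chi I_2]\le C\varepsilon^{-m}|\mathcal C|^{-1}+C/\Omega'\le C'/\Omega'.
$$

By Markov's inequality and Gaussian tail bounds, with overwhelming probability $\chi=1$, Lemma 2 applies, $I_1\le1/N$ and $I_2\le\Omega'^{-1/2}$. We work on this event.

Choose a Schwartz function $L$ such that $0\le\hat L\le1$, $\hat L=1$ on the unit ball, and $\hat L=0$ outside the ball of radius $2$. Let $P=\nu*L_{1/\Omega}$. By Lemma 2, balls of radius $1/\Omega$ have mass $O(\Omega^{-m})$. Hence $\|\nabla P\|_\infty\le C\Omega$.

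For $\ell=O(1/N)$ we thus have $\|P*K_\ell-P\|_\infty=o(1)$. The remaining frequencies below $\Omega'$ contribute $O(I_1)$ to $\nu*K_\ell$. Consequently, uniformly in space,

$$
\nu*K_\ell=P+T_\ell+o(1),\qquad \hat T_\ell(\omega)=\hat\nu(\omega)\hat K(\ell\omega)\mathbf 1_{|\omega|>\Omega'} . \tag{7}
$$

First take $\ell=2C_1/N$. Rapid decay of $\hat K$ gives $\|T_\ell\|_\infty=o(1)$. Lemma 2 bounds $\nu*K_\ell$ below on $B(y,\rho)$. Thus $P\ge c_0>0$ on that ball.

Now take $\ell=\varepsilon$. If $z\in B(y,\rho)$ and $e_N(z)>\varepsilon$, then $\nu*K_\varepsilon(z)=0$, and (7) forces $|T_\varepsilon(z)|\ge c_0/2$. By Plancherel's theorem, such points have total volume at most $CI_2$, which is exponentially small. ∎

### A.5 Removing the Exceptional Targets

Let $\pi$ be the identity, so that $m=D$. Choose $R'>R$ and $\tau<1$ with $\int_0^\tau\operatorname{Ent}(\mu)>DR'$. Each $J(t)$ is invertible, so $\mu$ is also normal on $[0,\tau]$.

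Apply Sections A.3 and A.4 to the first $n_0=\lfloor\tau N\rfloor$ layers. With overwhelming probability, every point of a fixed ball $B'$ about $x(\tau)$ is within $e^{-R'N}$ of a reachable state, except for a set $Z$ of volume at most $e^{-\zeta N}$. Condition on these gains, and fix an integer $Q$ with $Q\zeta>DR'+1$.

**Choice of tails.** Draw $Q$ independent words $w^1,\dots,w^Q$ on the remaining layers, with the letter laws of Section A.3. Put

$$
G_a(t)=J(\tau)^{-1}J(t)\,g_a(t,x(t)).
$$

Let $\mathbf A$ be the matrix whose $n$-th column is $\sqrt\delta\,(G_{w^j_n}(t_n))_{j\le Q}\in\mathbb R^{QD}$. By the law of large numbers, $\mathbf A\mathbf A^\top$ converges in probability to

$$
\mathbf 1\mathbf 1^\top\otimes\int_\tau^1\bar G\bar G^\top dt+I_Q\otimes\int_\tau^1\operatorname{Cov}_{\mu(t)}(G)\,dt,\qquad \bar G=\sum_a\mu_aG_a .
$$

The last integral is positive definite by normality. We may therefore fix tails that track $\mu$ within $N^{-1/4}$ and satisfy $\mathbf A\mathbf A^\top\succeq\sigma_1^2I$, for a constant $\sigma_1>0$.

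**Backward images.** Restrict the remaining Gaussian vector to the ball $|\xi|^2\le2N$, which has overwhelming probability. By Lemma 1, on a small ball $B''\subset B'$ about $x(\tau)$ the derivative of each tail map is within $2\theta$ of $J(\tau)$. The centre is mapped to $y+o(1)$.

For small $\theta$, each tail map is therefore injective on $B''$, and its image contains a fixed ball $B(y,2\rho')$. For $z$ in this ball, let $q(z,\xi)\in(B'')^Q$ list its $Q$ preimages. Implicit differentiation and (4) give

$$
\|D_\xi q+s\mathbf A\|\le Cs\sqrt Q\,\theta\le s\sigma_1/2,
$$

provided $\theta$, and hence $B''$, is small enough.

Slice the ball of gains parallel to the row space of $\mathbf A$. On each convex slice, $q$ multiplies distances by at least $s\sigma_1/2$. It is therefore injective there, with Jacobian at least $(s\sigma_1/2)^{QD}$. The Gaussian density on a slice is at most one, so

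$$
\mathbb P\big(|\xi|^2\le2N,\ q(z,\xi)\in Z^Q\big)\le(2/s\sigma_1)^{QD}e^{-Q\zeta N}.
$$

**Covering.** Integrate over $z$ and apply Markov's inequality. With overwhelming probability, the points of $B(y,2\rho')$ whose preimages all lie in $Z$ have less volume than a ball of radius $e^{-R'N}$.

Every point of $B(y,\rho')$ is then within $e^{-R'N}$ of a point with a preimage outside $Z$. Since the tail maps are uniformly Lipschitz, $e_N\le Ce^{-R'N}\le e^{-RN}$ throughout $B(y,\rho')$. ∎

## Appendix B. Proofs for Section 4.2

### B.1 Proof of Theorem 2

By a *polynomial control* we mean a relaxed control with polynomial components that are strictly positive on $[0,1]$.

**Density.** Fix a polynomial control and an order $j$. The polynomial controls with the same $j$-jet at $t=0$ are $L^2$-dense among all relaxed controls. To see this, approximate a given control by a smooth positive one that agrees with the fixed control near $0$. Approximate that in $C^j$ by polynomials summing to one, and correct the jet. If the given control is bounded below, the approximants can be given a common positive lower bound.

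**A jet that forces normality.** Parametrise co-states by $p(0)\in\mathbb R^D$. For a polynomial control, let $Z_j^{aa'}$ be the subspace of those $p(0)$ for which the derivatives of orders $0,\dots,j$ of $\varphi^{aa'}$ vanish at $0$. It depends only on the $j$-jet of the control.

Suppose $0\ne p(0)\in Z_j^{aa'}$. We claim that some control makes $\varphi^{aa'}\not\equiv0$. Consider the fields $v$ for which $p(t)\cdot v(t,x(t))=0$ for all $t<1$ and all piecewise constant choices of letters. Appending a short arc with letter $e$ and differentiating shows that this space is closed under $v\mapsto\partial_tv+[f+g_e,v]$. By irreducibility it cannot contain $g_a-g_{a'}$, which proves the claim.

By density, some polynomial control with the same $j$-jet also has $\varphi^{aa'}\not\equiv0$. This function is analytic, so one of its derivatives at $0$ is nonzero. Passing to this control and a larger order strictly shrinks $Z^{aa'}$, and it enlarges none of the other subspaces.

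After finitely many steps, all these subspaces are zero. For every polynomial control with the resulting jet, each switching function with $p(0)\ne0$ has finitely many zeros. Since $\pi$ is a submersion, $\lambda\ne0$ implies $p(0)\ne0$. All these controls are therefore normal.

**Proof of (i).** Let $\mu$ be regular. Choose zero-sum variations $v_1,\dots,v_m$ whose images under $DY(\mu)$ form a basis. By $L^2$-density, we may take them to be polynomials with zero jet at $0$.

Choose polynomial controls $\mu^l\to\mu$ that have the jet above and a common positive lower bound. Near $z=0$, the maps $z\mapsto Y(\mu^l+\sum z_iv_i)$ converge in $C^1$ to the local diffeomorphism $z\mapsto Y(\mu+\sum z_iv_i)$. Hence they take the value $Y(\mu)$ at points $z^l\to0$. The corresponding controls are normal, and their entropies tend to $\mathsf S(\mu)$. This proves (i).

**Proof of (ii) and (iii).** Let $S^\circ(y)$ be the supremum of $\mathsf S$ over regular controls reaching $y$, or $-\infty$ if there is none. By the inverse function theorem, $\{S^\circ>-\infty\}$ is open and $S^\circ$ is lower semicontinuous. Normal controls are regular and $L^2$-dense, which proves (ii).

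For $\gamma>0$, the set $O_\gamma=\{y\in\mathcal R:S(y)-S^\circ(y)<\gamma\}$ is open, because $S$ is upper semicontinuous. To see that it is dense, let $O$ be a nonempty relatively open subset of $\mathcal R$. Take a control with output in $O$ and entropy above $\sup_OS-\gamma/2$. A nearby normal control has output $y'\in O$ and entropy above $\sup_OS-\gamma$. Thus $y'\in O_\gamma$.

By Baire's theorem, $\bigcap_lO_{1/l}$ is a dense $G_\delta$. Its points are ordinary by the proof of (i). ∎

### B.2 Proof of Proposition 2

Determinants of fixed iterated brackets are polynomials in $\vartheta$, so it suffices to treat $\vartheta=0$. We combine affine conjugation, as in [20], with the derivative argument of [22]. Write the input tokens as columns $x_j$, and let $\phi$ be the token map at $t=0$.

Differences of letters span all affine token fields, since negating one column of $U$ produces a rank-one difference. Hence $\mathcal I=\mathcal I_{aa'}$ is closed under brackets with affine fields. It contains a nonzero affine field, and therefore all translations. Bracketing these with $f+g_e$ shows that it contains every directional derivative of the MLP field.

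Suppose $(p_j)$ annihilates $\mathcal I$ at $(0,x_0)$. For every direction $n\in\mathbb R^h$ we then have

$$
\sum_jp_j\cdot P^{-1}(\partial_n\phi)(Px_j+\beta)=0 \tag{8}
$$

near $(P,\beta)=(I,0)$. Indeed, the left side is analytic on the affine group, and its invariant derivatives at the identity pair $(p_j)$ with iterated brackets in $\mathcal I$. After multiplication by $\det P$, analytic continuation extends (8) to all invertible $P$ and all $\beta$.

There exist $\beta$, $n$ and $\ell\perp n$ for which $\psi(\tau)=\ell\cdot\phi(\beta+\tau n)$ is nonconstant. Otherwise $D\phi$ would everywhere be a scalar matrix. For $h\ge2$, equality of mixed partial derivatives would make the scalar constant, and boundedness would make $\phi$ constant. Since $\psi$ is bounded and nonconstant, none of its derivatives vanishes identically.

Choose $w\ne0$ with the numbers $w\cdot x_j$ distinct. Let $T$ have kernel $\mathbb Rn$ and range $w^\perp$, and let $T^+$ be its pseudoinverse. Then

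$$
P=nw^\top+\varepsilon T^+\quad\text{has inverse}\quad \frac{wn^\top}{|w|^2|n|^2}+\varepsilon^{-1}T .
$$

Multiply (8) by $\varepsilon$ and let $\varepsilon\to0$. The resulting identity is linear in $T$, so it also holds for $T=v\ell^\top$ with any $v\perp w$. Rescaling $w$ and shifting $\beta$ gives

$$
\sum_j(p_j\cdot v)\,\psi'(\tau+\lambda\,w\cdot x_j)=0\qquad\text{for all }\tau,\lambda\in\mathbb R .
$$

Differentiating $k$ times at $\lambda=0$ yields $\sum_j(p_j\cdot v)(w\cdot x_j)^k=0$ for every $k\ge0$. By the Vandermonde determinant, $p_j\cdot v=0$ for all $j$.

Each $p_j$ is thus parallel to $w$ for a dense set of $w$. Since $h\ge2$, all $p_j$ vanish. ∎
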